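# Continuous exposure mappings in network experiments: minimax rates and regression-based inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many network experiments aim to learn how outcomes respond to the amount of treatment that friends receive. Gao and Ding (2023) developed regression-based inference for exposure mappings with finitely many values. They left open how to choose the bandwidth and conduct inference when the exposure is continuous. We determine the design-based minimax risk for the exposure–response curve, allowing the exposure mapping to be misspecified. The result holds in finite samples on every network with minimum degree two. It is sharp up to constants when the row-normalized adjacency matrix has bounded column sums, and up to a factor $\log n$ otherwise. The risk is the sum of two terms. One measures the reach of interference and does not involve the bandwidth. The other is an energy in the Jaccard distance between friend lists. A weighted-least-squares fit attains the rate, with a bandwidth computed from the network. For narrow windows, ordinary robust standard errors are asymptotically exact even under heterogeneous effects. The characterization extends to the number of treated friends under binary treatments on regular networks.

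## 1 Introduction

An exposure mapping summarizes the treatments that reach a unit through a network (Manski, 2013; Aronow and Samii, 2017). Leung (2022) and Sävje (2024) showed that exposure effects remain estimable when the summary is misspecified. Gao and Ding (2023) showed that a weighted-least-squares (WLS) fit supplies both the estimator and a conservative standard error. Their theory requires every exposure value to have probability bounded away from zero. It therefore excludes the most natural summaries, such as the average dose among friends or the number of treated friends in a network of growing degree. In their last section they suggested a kernel estimator and asked for its optimal bandwidth and for a theory of inference.

Continuous exposures have been studied by other routes. Forastiere, Del Prete and Sciabolazza (2024) used generalized propensity scores, and Hoshino (2024) used control functions. Harshaw, Sävje and Wang (2022) constructed unbiased estimators from Riesz representers, and Schröder et al. (2026) estimated kernel-localized bounds under misspecification. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) developed minimax theory for network experiments. They consider contrasts of discrete, correctly specified exposures, and they also optimize the design. We know of no result that gives the attainable precision for an exposure–response curve on a given network.

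The difficulty is that smoothing and interference interact. Suppose each treatment reaches $M$ units and the bandwidth is $h$. The Efron–Stein inequality bounds the variance by a multiple of $M/(nh)$, as if there were only $n/M$ independent observations. We show that this can be wrong by a power of $n$. The two costs add, giving $M/n+1/(nh)$, unless many units have nearly the same friends. The exact correction is a sum over pairs of units of
$$\frac{1-J_{ij}}{h+\sqrt{J_{ij}}},$$
where $J_{ij}$ is the Jaccard distance between the two friend lists. We then show that no estimator avoids this correction. Networks with equal degrees and comparable neighborhood sizes can thus have polynomially different minimax rates.

Several ingredients have precedents. Narrow windows remove the effect of dependence in time series (Robinson, 1983). Smoothing can be free for continuous-time processes (Castellana and Leadbetter, 1986) and for dyadic data (Graham, Niu and Powell, 2021). Our upper bound starts from the Hoeffding decomposition with fractional packings (Madiman and Barron, 2007), and adds a random-union argument that handles unbounded weights. Dropping troublesome units at the cost of bias also appears in Kandiros et al. (2026). Our lower bound combines min-wise hashing (Broder, 1997) with the link between energy and the second moment method (Benjamini, Pemantle and Peres, 1995).

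**Organization of the paper.** Section 2 gives the framework. Section 3 determines the minimax risk, and Section 4 treats standard errors. Section 5 gives examples. Section 6 covers interference of unbounded range and binary treatments. Proofs are in the appendix.

**Notation.** Write $x_V=(x_k:k\in V)$ and $\bar a=n^{-1}\sum_i a_i$. The positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the dose distribution and on the parameters $t,\beta,L$ below. They never depend on $n$, the network, the bandwidth or the interference range. We write $x\asymp y$ if $cy\le x\le Cy$.

## 2 Framework, estimators and assumptions

### 2.1 Setup of network experiments

The units $1,\dots,n$ form a known undirected network without self-links. Unit $i$ has friend set $N_i$ and degree $d_i=|N_i|\ge2$. Let $\mathcal N(i,r)$ be the set of units within path distance $r$ of $i$, and let $M_r=\max_i|\mathcal N(i,r)|$.

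Unit $i$ receives a random real dose $D_i$. The potential outcomes $Y_i(x)$, $x\in\mathbb R^n$, are fixed measurable functions. We observe $D$ and $Y_i=Y_i(D)$. The exposure is the friends' dose in standard units,
$$T_i=d_i^{-1/2}\sum_{k\in N_i}D_k .$$
Its density $\pi_i$ is known from the design. The exposure–response curve is
$$\mu(u)=n^{-1}\sum_i\mu_i(u),\qquad \mu_i(u)=\mathbb E(Y_i\mid T_i=u),$$
and the estimand is $\mu(t)$ at a fixed $t$. We do not assume that $Y_i$ depends on $D$ only through $T_i$.

### 2.2 The WLS estimator

Fix a smoothness level $\beta>0$. Put $\ell=\lceil\beta\rceil-1$ and $z(v)=(1,v,\dots,v^\ell)^\top$. For a bandwidth $h$ and trimming weights $a\in[0,1]^n$,
$$\text{regress }Y_i\text{ on }z_i=z\Big(\frac{T_i-t}h\Big)\text{ with weights }\omega_i=\frac{a_i1(|T_i-t|\le h)}{\pi_i(T_i)}.\tag{1}$$
Let $\hat\mu$ be the intercept, truncated to $[-1,1]$ and set to zero if the fit is singular. For $\ell=0$ and $a_i\equiv1$ this is the proposal of Gao and Ding (2023), with the density in place of its average over the window.

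### 2.3 Main assumptions

**Assumption 1 (Design).** The doses are IID with mean zero and variance one. Their density is log-concave and positive on a neighborhood of $[-|t|,|t|]$.

This covers Gaussian doses for every $t$ and uniform doses for $|t|<\sqrt3$. Appendix A.1 fixes a constant $h_0\in(0,1]$ such that $\pi_i\ge c$ on $\mathcal T=[t-h_0,t+h_0]$.

**Assumption 2 (Interference).** For some $r\ge1$, each $Y_i(x)$ depends only on $x_{I_i}$, where $I_i=\mathcal N(i,r)$, and $|Y_i(x)|\le1$.

**Assumption 3 (Smoothness).** The curve $\mu$ has a version with $|\mu^{(\ell)}(u)-\mu^{(\ell)}(v)|\le L|u-v|^{\beta-\ell}$ on $\mathcal T$.

Only the average curve must be smooth, so individual outcomes may be binary. Let $\mathcal Y_r$ be the set of potential outcomes satisfying Assumptions 2 and 3. The minimax risk is
$$\mathcal R_n=\inf_{\tilde\mu}\ \sup_{Y\in\mathcal Y_r}\mathbb E\{\tilde\mu-\mu(t)\}^2,$$
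where $\tilde\mu$ ranges over all functions of the data and the network.

## 3 Minimax rates in network experiments

### 3.1 Two features of the network

The *reach* of interference is
$$\Theta_r=\max_\nu\Big\{n^{-1}\sum_i\sqrt{\nu(I_i)}\Big\}^2,\tag{2}$$
where $\nu$ ranges over probability distributions on the units. The uniform $\nu$ and Jensen's inequality give $\min_i|I_i|/n\le\Theta_r\le M_r/n$.

Let $J_{ij}=1-|N_i\cap N_j|/|N_i\cup N_j|$, and let $Q_h$ be the matrix with entries $(1-J_{ij})/(h+\sqrt{J_{ij}})$. The *energy* at bandwidth $h$ is
$$\mathcal E(h)=\min_{a\in[0,1]^n}\big\{(1-\bar a)^2+n^{-2}a^\top Q_ha\big\}.\tag{3}$$
It is continuous and nonincreasing, with values in $(0,1]$. Hence there is a unique $h_*\in(0,1]$ with
$$h_*^{2\beta}=\mathcal E(h_*).\tag{4}$$
Define
$$\rho_n=\Theta_r+h_*^{2\beta}\ \asymp\ \Theta_r+\min_{0<h\le1}\{h^{2\beta}+\mathcal E(h)\}.$$
Finally, let
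$$\gamma_n=\min\Big\{\log n,\ \max_k\sum_{i\in N_k}d_i^{-1}\Big\}\ge1 .$$
This factor equals one on regular networks. It is bounded whenever friends have comparable degrees.

**Remark 3.1.** Problem (2) is a concave maximization, and (3) is a convex quadratic program. Indeed, $(1-J_{ij})$ is positive semi-definite by (A.1) below. Since $x\mapsto1/(h+\sqrt x)$ is completely monotone, Schoenberg's theorem and the Schur product theorem show that $Q_h$ is also positive semi-definite.

### 3.2 Risk of the WLS estimator

The first theorem separates the cost of interference from the cost of smoothing.

**Theorem 3.1.** Under Assumption 1, let $h\le h_0$ and $a\in[0,1]^n$. Let $X_i$ be any function of $D_{I_i}$ with $|X_i|\le a_i1(|T_i-t|\le h)/h$. Then
$$\operatorname{Var}\Big(n^{-1}\sum_iX_i\Big)\le C\gamma_n\big(\Theta_r+n^{-2}a^\top Q_ha\big).$$

The first term does not involve $h$, and the second does not involve $r$.

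**Theorem 3.2.** Under Assumptions 1–3, for $h\le h_0$ and $a\in[0,1]^n$,
$$\mathbb E\{\hat\mu-\mu(t)\}^2\le C\big\{h^{2\beta}+(1-\bar a)^2+\gamma_n(\Theta_r+n^{-2}a^\top Q_ha)\big\}.$$
With $h=\min(h_*,h_0)$ and $a$ solving (3), the risk is at most $C\gamma_n\rho_n$.

By Markov's inequality, $\hat\mu\pm(C\gamma_n\rho_n/\alpha)^{1/2}$ is then a finite-sample confidence interval of level $1-\alpha$.

### 3.3 A matching lower bound

**Theorem 3.3.** Under Assumption 1 with $r\ge3$, on every network,
$$c\rho_n\le\mathcal R_n\le C\gamma_n\rho_n .$$
Moreover, for $\alpha<1/4$, any interval with coverage at least $1-\alpha$ throughout $\mathcal Y_r$ has worst-case expected length at least $c(1-4\alpha)\sqrt{\rho_n}$.

Equation (4) therefore answers the bandwidth question. The optimal bandwidth and trimming depend only on the friend lists and $\beta$. One regression attains the rate for all $r\ge3$ at once, so the researcher need not know how far interference extends.

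## 4 Regression-based inference

Take $a_i\equiv1$ in (1). Let $Z$ be the design matrix, $W=\operatorname{diag}(\omega_i)$, and $e$ the diagonal matrix of residuals. Define
$$\hat V=\big[(Z^\top WZ)^{-1}Z^\top WeK^0eWZ(Z^\top WZ)^{-1}\big]_{11},\qquad K^0_{ij}=1(N_i=N_j).$$
This clusters units with identical friend lists. If all lists differ, it is the Eicker–Huber–White estimator.

Let $\hat\psi$ be the coefficient vector of (1). Its population counterpart is $\psi=G^{-1}y$, where
$$G=\int_{-1}^1z(v)z(v)^\top dv,\qquad y=\int_{-1}^1z(v)\mu(t+hv)\,dv .$$
Put $X_i=h^{-1}\omega_iz_i(Y_i-z_i^\top\psi)$ and $\sigma_n^2=(h/n)\operatorname{Var}\{\sum_i(G^{-1}X_i)_1\}$.

**Assumption 4.** As $n\to\infty$:

- (a) $nh^{2\beta+1}\to0$;
- (b) $hM_r\to0$ and $M_{2r}^4=o(nh)$;
- (c) $\sum_{i,j}K^0_{ij}=O(n)$ and $h\sum_{N_i\ne N_j}Q_{h,ij}=o(n)$;
- (d) $\liminf\sigma_n^2>0$.

For bounded degrees and fixed $r$, parts (a)–(c) reduce to $nh\to\infty$ and $nh^{2\beta+1}\to0$, as with IID data.

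**Theorem 4.1.** Under Assumptions 1–4 with $r\ge2$, we have $nh\hat V/\sigma_n^2\to1$ in probability, and $\hat V^{-1/2}\{\hat\psi_1-\mu(t)\}\to\mathcal N(0,1)$ in distribution.

With finitely many exposure values, effect heterogeneity biases the variance estimator, and Gao and Ding (2023) corrected the sign of that bias by truncating eigenvalues. Here the bias has relative order $h$. The standard error is asymptotically exact and needs no network bandwidth.

## 5 Examples

Fix $r\ge3$, let constants depend on $r$, and write $\kappa=2\beta/(2\beta+1)$. If all rows of $Q_h$ have the same sum $U$, then $\mathcal E(h)\asymp\min(1,U/n)$. The upper bound uses $a\equiv0$ or $a\equiv1$. The lower bound follows from $a_ia_j\ge a_i+a_j-1$, which gives $a^\top Q_ha\ge nU(2\bar a-1)$.

**Example 5.1 (Distinct friend lists).** Suppose $J_{ij}\ge c$ for $i\ne j$. By Lemma A.3(b), the off-diagonal entries of $Q_h$ sum to at most $Cn^2\Theta_r$. Thus $\rho_n\asymp\Theta_r+n^{-\kappa}$. The IID rate of Stone (1980) survives until $\Theta_r$ exceeds it.

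**Example 5.2 (Spatial network).** Place $n\ge3d$ units on a circle and link each to its $d$ nearest units, with $d$ even. Units $k\le d$ steps apart have $J_{ij}\asymp k/d$, and more distant pairs have $J_{ij}=1$. Hence $1/h\le U\le1/h+Cd$ and
$$\mathcal R_n\asymp n^{-\kappa}+d/n .$$

**Example 5.3 (Groups).** In disjoint complete graphs on $d+1$ units, the exposure is a leave-one-out group mean. Here $U\asymp1/h+d/(h+d^{-1/2})$, so
$$\mathcal R_n\asymp n^{-\kappa}+\min\{d^{3/2}/n,\ (d/n)^\kappa\}.$$

**Example 5.4 (Two-sided markets).** In disjoint complete bipartite graphs with $d$ units on each side, $U=d/h$. Thus $\mathcal R_n\asymp(d/n)^\kappa$.

The last three networks all have degree $d$ and $|I_i|\asymp d$. For $\beta=2$ and $d\asymp n^{1/5}$, their minimax risks have orders $n^{-0.8}$, $n^{-0.7}$ and $n^{-0.64}$, respectively.

## 6 Extensions to approximate interference and binary treatments

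### 6.1 Approximate neighborhood interference

The following is a uniform version of the condition of Leung (2022).

**Theorem 6.1.** Replace Assumption 2 by the following: $|Y_i|\le1$, and $|Y_i(x)-Y_i(x')|\le\theta_m$ whenever $m\ge r$ and $x,x'$ agree on $\mathcal N(i,m)$. Suppose
$$\sum_{m\ge r}\theta_m\sqrt{\Theta_{m+1}}\le C_0\sqrt{\Theta_r}.$$
Then Theorems 3.2 and 3.3 hold, with $C$ depending also on $C_0$.

### 6.2 The number of treated friends

Let the network be $d$-regular and the $D_i$ be IID Bernoulli$(p)$ with $0<p<1$. Put $S_i=\sum_{k\in N_i}D_k$. Fix a count $s$ with $\mathbb P(S_i=s)\ge c_0d^{-1/2}$, and consider $\mu(s)=n^{-1}\sum_i\mathbb E(Y_i\mid S_i=s)$. We assume no smoothness.

**Theorem 6.2.** Over all potential outcomes satisfying Assumption 2 with $r\ge3$, the minimax risk for $\mu(s)$ has order
$$\Theta_r+\mathcal E(d^{-1/2}),$$
with constants depending only on $p$ and $c_0$. It is attained by regressing $Y_i$ on a constant with weights $a_i1(S_i=s)$, where $a$ solves (3).

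On the spatial network the risk has order $d/n$, although only a fraction of order $d^{-1/2}$ of the units have exposure $s$. With groups it has order $\min(1,d^{3/2}/n)$.

### 6.3 Remaining questions

We do not know whether $\gamma_n$ can be removed. For $r\in\{1,2\}$ the upper bounds hold, but we do not claim a matching lower bound on every network. The lower bound also uses irregular individual response functions, so stronger outcome models may allow faster rates.

# Appendix: Proofs

## A.1 Auxiliary results

**Lemma A.1.** Under Assumption 1 there is $t_0>|t|$ with the following property. For orthonormal $v_1,\dots,v_k$ with $k\le3$, the density $g$ of $(v_1^\top D,\dots,v_k^\top D)$ satisfies $g\le C$ everywhere and $g\ge c$ on the ball of radius $t_0$.

*Proof.* By Prékopa's theorem, $g$ is log-concave, with mean zero and identity covariance. Such densities are bounded by a constant depending only on the dimension (Lovász and Vempala, 2007, Theorem 5.14).

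Choose $|t|<t_0<t_1$ with $p_1=\min\{\mathbb P(D_1>t_1),\mathbb P(D_1<-t_1)\}>0$. We claim that $\mathbb P(v^\top D>t_0)\ge c_1>0$ for all unit vectors $v$. Choose $\epsilon>0$ with $t_1(1-\epsilon)-2\sqrt\epsilon>t_0$. Split $v^\top D=A+B$, where $A$ contains the coordinates with $|v_j|>\delta$. With probability at least $p_1^{1/\delta^2}$,
$$A\ge t_1\sum_{|v_j|>\delta}|v_j|\ge t_1\operatorname{Var}(A).$$
If $\operatorname{Var}(B)<\epsilon$, then $B\ge-2\sqrt\epsilon$ with probability at least $3/4$. Otherwise, for a small enough constant $\delta$, the Berry–Esseen theorem gives $\mathbb P(B>t_0)\ge c$. Independence of $A$ and $B$ proves the claim.

Let $\|x\|\le t_0$. The convex set $\{g>g(x)\}$ omits $x$, so $g\le g(x)$ on an open half-space whose boundary contains $x$. By the claim, this half-space has probability at least $c_1$. Chebyshev's inequality gives $c_1\le g(x)(2R)^k+k/R^2$ for every $R>0$. Take $R^2=2k/c_1$. ∎

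Fix $h_0\in(0,1]$ and $J_0\in(0,1/10]$ with $(|t|+h_0)(1+\sqrt{2J_0})+h_0\le t_0$. Write $j\sim i$ if $J_{ij}\le J_0$, and put
$$\eta_i=h^{-1}1(|T_i-t|\le2h),\qquad q_{ij}=(h+\sqrt{J_{ij}})^{-1}.$$

**Lemma A.2.** Let $h\le h_0$ and $|u-t|\le h$.

- (a) $\mathbb E(\eta_i\mid D_V)\le C(d_i/|N_i\setminus V|)^{1/2}$ for every set $V$.
- (b) $\mathbb E(\eta_i\eta_j)\le Cq_{ij}$.
- (c) If $j\sim i$, then $\mathbb E(\eta_j\mid T_i=u)\ge cq_{ij}$.
- (d) If $j,k\sim i$, then $\mathbb E(\eta_j\eta_k\mid T_i=u)\le C(q_{ij}q_{ik}+q_{ij}q_{jk}+q_{ik}q_{jk})$.

*Proof.* (a) Apply Lemma A.1 to the standardized sum over $N_i\setminus V$.

(b) Suppose $d_i\ge d_j$, so that $|N_i\setminus N_j|\ge J_{ij}d_i/2$. Part (a) gives $\mathbb E\eta_j\le C$. Conditioning on $D_{N_j}$ then gives the bound $C/\sqrt{J_{ij}}$, while $\eta_i\le1/h$ gives the bound $C/h$.

(c) The case $J_{ij}=0$ is immediate. Otherwise let $R=|N_i\cap N_j|/\sqrt{d_id_j}$ and $\varsigma^2=1-R^2$. Since
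$$|N_i\cap N_j|\,|N_i\cup N_j|\le d_id_j\le|N_i\cup N_j|^2,$$
we have $J_{ij}\le\varsigma^2\le2J_{ij}$. Write $T_j=RT_i+\varsigma T'$, where $T_i,T'$ are orthonormal projections of $D$. Put $v_0=u(1-R)/\varsigma$, so $|v_0|\le|u|\varsigma$.

Given $T_i=u$, the event $|T'-v_0|\le\min(h/\varsigma,h_0)$ implies $|T_j-t|\le2h$. On this event $(T_i,T')$ lies in the ball of radius $t_0$. Lemma A.1 now gives (c). Its upper bound, together with $\eta_j\le1/h$, also gives $\mathbb E(\eta_j\mid T_i=u)\le Cq_{ij}$.

(d) If one of the three pairs has $\sqrt J\le h$, then $1/h\le2q$ for that pair. Bound one of $\eta_j,\eta_k$ belonging to the pair by $1/h$, and apply the last inequality to the other.

Otherwise $q\ge1/(2\sqrt J)$ for all three pairs. Consider the indicator vectors of $N_i,N_j,N_k$. A triangle with vertices in $\{0,1\}^n$ has no obtuse angle, so its largest angle lies between $60^\circ$ and $90^\circ$. The three degrees are comparable. Hence the area is at least $cd_i\sqrt{JJ'}$, where $J,J'$ belong to the two sides at that angle.

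Every point in the plane of the triangle equals one on $N_i\cap N_j\cap N_k$, which has at least $0.8d_i$ elements. The plane is thus at distance at least $\sqrt{0.8d_i}$ from the origin. After normalization, the three vectors span a parallelepiped of volume at least $c\sqrt{JJ'}$. By Lemma A.1, $(T_i,T_j,T_k)$ has density at most $C/\sqrt{JJ'}$. Integrate over the two windows and divide by $h^2\pi_i(u)$. ∎

We use the following random partition (Broder, 1997). Give the units IID uniform labels, independent of $D$. Let $\mathsf m(i)$ be the friend of $i$ with the smallest label, and let $B_k=\{i:\mathsf m(i)=k\}\subseteq N_k$. Two units share a block exactly when the smallest label in $N_i\cup N_j$ lies in $N_i\cap N_j$. Hence
$$\mathbb P\{\mathsf m(i)=\mathsf m(j)\}=1-J_{ij}.\tag{A.1}$$

We also use the Hoeffding decomposition. A square-integrable function $X$ of independent variables has orthogonal components $X^S$, indexed by sets of variables. Its conditional expectation given the variables in $V$ has variance $\sum_{\emptyset\ne S\subseteq V}\|X^S\|_2^2$.

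Call $w\in(0,1]^n$ a *packing* if $\sum_{i:k\in I_i}w_i\le1$ for every $k$.

**Lemma A.3.**

- (a) Some packing has $w_i\ge1/n$ for all $i$ and $\sum_i1/w_i=n^2\Theta_r$.
- (b) $\sum_i|I_i|\le2n^2\Theta_r$ and $\sum_{i,j}(1-J_{ij})\le n^2\Theta_r$.
- (c) Attach independent variables to the units. If $X_i$ depends only on those in $I_i$ and $|X_i|\le1$, then $\operatorname{Var}(n^{-1}\sum_iX_i)\le\Theta_r$.

*Proof.* (a) Let $\nu$ solve (2), and put $\tau_i=\sqrt{\nu(I_i)}$ and $\tau=\sum_i\tau_i=n\sqrt{\Theta_r}$. Every $\tau_i$ is positive, because the square root has infinite slope at zero. The derivative toward the point mass at $k$ is nonpositive, so $\sum_{i:k\in I_i}1/\tau_i\le\tau$. Take $w_i=1/(\tau\tau_i)$.

(b) The relation $j\in I_i$ is symmetric. The packing constraint at $i$ therefore allows at most $1/w_i$ units $j\in I_i$ with $w_j\ge w_i$. This gives the first bound. By Cauchy–Schwarz,
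$$|B_k|^2\le\sum_{i\in B_k}w_i\sum_{i\in B_k}1/w_i\le\sum_{i\in B_k}1/w_i.$$
Sum over $k$, take expectations and use (A.1).

(c) For nonempty $S$, the component $X_i^S$ vanishes unless $S\subseteq I_i$, and such $i$ have total weight at most one. So $\|\sum_iX_i^S\|_2^2\le\sum_i\|X_i^S\|_2^2/w_i$. Sum over $S$. ∎

## A.2 Proofs of the results in Section 3

**Proof of Theorem 3.1.** We use only $|X_i|\le a_i\eta_i$ and Lemma A.2(a), (b). Let $w$ be any packing. Say that $j$ *covers* $i$ if $|N_i\cap I_j|>d_i/2$. Put $v_{ij}=\operatorname{Var}\{\mathbb E(X_i\mid D_{I_j})\}$.

*Step 1: units that do not cover $i$.* Fix $i$, and let $\mathcal J$ be the set of these units. We show that
$$\sum_{j\in\mathcal J}w_jv_{ij}\le C.\tag{A.2}$$
Select each $j\in\mathcal J$ independently with probability $w_j/16$. Let $V$ be the union of the selected sets $I_j$. Call $V$ *good* if $|N_i\cap V|\le3d_i/4$.

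Fix $S\ne\emptyset$ and let $\mathcal J_S=\{j\in\mathcal J:S\subseteq I_j\}$, which has total weight at most one. For $j\in\mathcal J_S$, let $E_j$ be the event that

1. $j$ is selected;
2. no other member of $\mathcal J_S$ is selected;
3. the other selected sets together contain at most $d_i/4$ elements of $N_i$.

Condition 2 fails with probability at most $1/16$. The expected count in condition 3 is at most $d_i/16$, so that condition fails with probability at most $1/4$. Conditions 2 and 3 are jointly independent of condition 1. Hence $\mathbb P(E_j)\ge w_j/32$.

The events $E_j$ are disjoint, and each implies that $V$ is good and contains $S$. Therefore
$$\sum_{j\in\mathcal J}w_jv_{ij}=\sum_{S\ne\emptyset}\|X_i^S\|_2^2\sum_{j\in\mathcal J_S}w_j\le32\,\mathbb E_V\big[1(V\text{ good})\operatorname{Var}\{\mathbb E(X_i\mid D_V)\}\big].$$
For good $V$, Lemma A.2(a) gives $|\mathbb E(X_i\mid D_V)|\le C$. This proves (A.2).

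*Step 2: all pairs.* If neither of $i,j$ covers the other, we use
$$|\operatorname{Cov}(X_i,X_j)|\le\sqrt{v_{ij}v_{ji}}\le\tfrac12\big(w_jv_{ij}/w_i+w_iv_{ji}/w_j\big).$$
By (A.2), these pairs contribute at most $C\sum_i1/w_i$. For any other pair, Lemma A.2(a), (b) and $q_{ij}\le Q_{h,ij}+1$ give $|\operatorname{Cov}(X_i,X_j)|\le C(1+a_ia_jQ_{h,ij})$.

Let $n_{\rm c}$ count the ordered pairs in which $j$ covers $i$. For any set $\mathcal P$ of pairs, we obtain
$$\sum_{(i,j)\in\mathcal P}|\operatorname{Cov}(X_i,X_j)|\le C\Big(\sum_i1/w_i+n_{\rm c}+\sum_{(i,j)\in\mathcal P}a_ia_jQ_{h,ij}\Big).\tag{A.3}$$

*Step 3: counting covering pairs.* By Lemma A.3(b),
$$n_{\rm c}\le2\sum_j\sum_{k\in I_j}\sum_{i\in N_k}d_i^{-1}\le4n^2\Theta_r\max_k\sum_{i\in N_k}d_i^{-1}.$$
With the packing of Lemma A.3(a), this proves the bound with the maximal column sum in place of $\gamma_n$.

Next, summing the packing constraints over $k\in N_i$ gives
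$$\sum_{j\text{ covers }i}w_j\le2.\tag{A.4}$$
Split the units into at most $1+\log_2n$ classes, within which the weights of Lemma A.3(a) differ by at most a factor of two. By (A.4), at most $4/w_i$ members of its own class cover $i$. Apply (A.3) within each class. The variance of the total is at most the number of classes times the sum of the class variances. This proves the bound with $\log n$. ∎

**Proof of Theorem 3.2.** Put $\hat G=(nh)^{-1}\sum_i\omega_iz_iz_i^\top$ and $\hat y=(nh)^{-1}\sum_i\omega_iz_iY_i$. With $G,y$ as in Section 4,
$$\mathbb E\hat G=\bar aG,\qquad \mathbb E\hat y=\int_{-1}^1z(v)\,n^{-1}\sum_ia_i\mu_i(t+hv)\,dv .$$
Thus both biases are at most $C(1-\bar a)$. Since $\pi_i\ge c$ on $\mathcal T$, Theorem 3.1 bounds the variance of every entry.

The population fit reproduces polynomials of degree $\ell$. Taylor's theorem therefore gives $|(G^{-1}y)_1-\mu(t)|\le Ch^\beta$.

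Suppose $\|\hat G-G\|\le\lambda_{\min}(G)/2$. The identity $\hat G^{-1}\hat y-G^{-1}y=\hat G^{-1}\{\hat y-y-(\hat G-G)G^{-1}y\}$ gives
$$|\hat\mu-\mu(t)|\le C\big(h^\beta+\|\hat G-G\|+\|\hat y-y\|\big).$$
The same inequality holds otherwise, because $|\hat\mu-\mu(t)|\le2$. Square and take expectations.

The last claim follows from (4) if $h_*\le h_0$. If $h_*>h_0$, then $\rho_n\ge c$ and the risk is at most four. ∎

For the lower bound it is convenient to add noise and then remove it. Attach to each unit an independent noise vector $\varepsilon_k$, independent of $D$. A *noisy model* has outcomes $f_i(D_{I_i},\varepsilon_{I_i})$ and curve $u\mapsto n^{-1}\sum_i\mathbb E(f_i\mid T_i=u)$.

**Lemma A.4.** Consider a noisy model with $|f_i|\le1/4$ whose curve $\mu$ satisfies Assumption 3. For every $\delta>0$ there is a prior on $\mathcal Y_r$ such that every draw has curve $\mu$ on $\mathcal T$, and the law of the data is within $\delta$ in total variation of that in the noisy model.

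*Proof.* Draw independent copies $\varepsilon_{k,l}$, $l\in\mathbb Z$, of each $\varepsilon_k$. For an integer $m$, define the potential outcomes
$$\tilde Y_i(x)=f_i\big(x_{I_i},(\varepsilon_{k,\lfloor mx_k\rfloor})_{k\in I_i}\big).$$
Averaged over the draw, the data have exactly the law of the noisy model. Let $\tilde\mu$ be the curve of $\tilde Y$, and put $e=\mu-\tilde\mu$ on $\mathcal T$ and $e=0$ elsewhere. Then $|e|\le1/2$, and $e(u)$ has prior mean zero for almost every $u$.

Under the prior, $\tilde Y_i(x)$ and $\tilde Y_i(x')$ are independent unless $|x_k-x'_k|\le1/m$ for some $k$. Since $d_i\ge2$, every $D_k$ is atomless given $T_i=u$, for almost every $u$. Hence the prior variance of $\tilde\mu(u)$ tends to zero as $m\to\infty$. By bounded convergence, $\mathbb E|e(T_i)|\to0$.

Let $F_D$ be the distribution function of a dose, and set
$$Y_i=\tilde Y_i+\tfrac12\operatorname{sign}\{e(T_i)\}\,1\{F_D(D_i)\le2|e(T_i)|\}.$$
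The dose $D_i$ is independent of $T_i$, so the added term has conditional mean $e(T_i)$. Thus $Y\in\mathcal Y_r$ has curve $\mu$ on $\mathcal T$. The data change with probability at most $2\sum_i\mathbb E|e(T_i)|$, which is below $\delta$ for large $m$. ∎

Let $Q^\circ_{ij}=q_{ij}1(j\sim i)$ and
$$F=\min_{a\in[0,1]^n}\{n^2(1-\bar a)^2+a^\top Q^\circ a\}.$$
Since $Q_{h,ij}\le Q^\circ_{ij}+J_0^{-1/2}(1-J_{ij})$, Lemma A.3(b) gives, for all $a\in[0,1]^n$,
$$a^\top Q_ha\le a^\top Q^\circ a+Cn^2\Theta_r,\qquad\text{and so}\qquad\mathcal E(h)\le F/n^2+C\Theta_r.\tag{A.5}$$

**Lemma A.5.** Let $r\ge3$, $h\le h_0$ and $F\ge n^2\Theta_r$. There are noisy models $\xi^0,\xi^1$ with values $\pm1$ whose data laws are within $1/4$ in total variation, such that $\mathbb E(\xi_i^0\mid D)=0$ and
$$H(u):=n^{-1}\sum_i\mathbb E(\xi_i^1\mid T_i=u)\ge c\sqrt F/n\qquad(|u-t|\le h).$$

*Proof. Step 1: optimality conditions.* Let $a$ attain $F$, and put $m=n(1-\bar a)\le\sqrt F$. The first-order conditions say that $(Q^\circ a)_i\le m$ if $a_i>0$, and $(Q^\circ a)_i\ge m$ if $a_i<1$. Hence
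$$\sum_i\min\{m,(Q^\circ a)_i\}=\sum_i\{a_i(Q^\circ a)_i+(1-a_i)m\}=F.$$
With $b=a/\sqrt F$ and $U=Q^\circ b$, it follows that
$$b^\top Q^\circ b\le1,\qquad U_j\le1\ \text{ if }b_j>0,\qquad\sum_i\min(1,U_i)\ge\sqrt F.\tag{A.6}$$

*Step 2: construction.* Let $\varepsilon_k$ consist of the label of $k$ and one further uniform variable. Put
$$g_k=\min\Big(1,\sum_{j\in B_k}b_j\eta_j\Big).$$
Use the further variable to generate a sign $\zeta_k$ with mean $\vartheta g_k$, given $D$ and the labels. Unit $i$ receives the outcome $\zeta_{\mathsf m(i)}$. The model $\xi^0$ has $\vartheta=0$, and $\xi^1$ has a small constant $\vartheta>0$. Since $g_k$ depends only on doses and labels within distance two of $k$, the outcome of $i$ depends only on variables in $\mathcal N(i,3)\subseteq I_i$.

*Step 3: distance between the models.* Revealing $D$, all labels and all signs can only increase the Kullback–Leibler divergence. A sign with mean $x$ has divergence at most $x^2$ from a fair sign. By (A.1), Lemma A.2(b), (A.5) and (A.6), the divergence is at most
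$$\vartheta^2\sum_k\mathbb Eg_k^2\le\vartheta^2\sum_{i,j}(1-J_{ij})b_ib_j\mathbb E(\eta_i\eta_j)\le C\vartheta^2b^\top Q_hb\le C\vartheta^2(1+n^2\Theta_r/F).$$
For small $\vartheta$ this is at most $1/8$. Pinsker's inequality gives the total variation bound.

*Step 4: size of the signal.* We have $g_{\mathsf m(i)}\ge\min(1,\Lambda_i)$, where
$$\Lambda_i=\sum_{j\sim i}b_j\eta_j1\{\mathsf m(j)=\mathsf m(i)\}.$$
By (A.1) and Lemma A.2(c), $\mathbb E(\Lambda_i\mid T_i=u)\ge c_1U_i$.

For $j,k\sim i$ we have $q_{jk}\le Q^\circ_{jk}+q_{ik}$, because $J_{jk}>J_0$ implies $J_{jk}>J_{ik}$. Lemma A.2(d) and (A.6) then give
$$\mathbb E(\Lambda_i^2\mid T_i=u)\le C\Big(U_i^2+\sum_jQ^\circ_{ij}b_jU_j\Big)\le C_1U_i(1+U_i).$$
For $x\ge0$ and $\lambda\in[0,1]$, we have $\min(1,x)\ge\lambda x-\lambda^2x^2$. Taking $\lambda=\min\{1,c_1/(2C_1)\}/(1+U_i)$ yields
$$\mathbb E(g_{\mathsf m(i)}\mid T_i=u)\ge c\min(1,U_i).$$
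Sum over $i$ and use (A.6). ∎

**Proof of Theorem 3.3.** The upper bound is Theorem 3.2. For the lower bounds, suppose that two noisy models as in Lemma A.4 have data laws within $1/4$, and that their values of $\mu(t)$ differ by $\Delta$. Lemma A.4 with $\delta=1/8$ gives two priors on $\mathcal Y_r$ with the same values of $\mu(t)$ and data laws within $1/2$.

Every test between the priors has error probabilities summing to at least $1/2$, so $\mathcal R_n\ge\Delta^2/16$. Under the first prior, a valid interval contains both values with probability at least $1/2-2\alpha$. It therefore suffices to find such a pair with $\Delta^2\ge c\rho_n$.

*First pair.* Let $\nu,\tau_i$ be as in the proof of Lemma A.3, and let the $\varepsilon_k$ be standard normal. For $\vartheta\in\{0,1/2\}$, put
$$f_i=\tfrac14\operatorname{sign}\sum_{k\in I_i}\sqrt{\nu_k}\,(\varepsilon_k+\vartheta\sqrt{\nu_k}).$$
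The divergence is at most $1/8$, so the total variation is at most $1/4$. The sum is $\mathcal N(\vartheta\tau_i^2,\tau_i^2)$, so both curves are constant. They differ by at least $cn^{-1}\sum_i\tau_i=c\sqrt{\Theta_r}$.

*Second pair.* Take $h=\min(h_*,h_0)\ge h_0h_*$. By (A.5),
$$h_*^{2\beta}\le\mathcal E(h)\le F/n^2+C\Theta_r.$$
If $F<n^2\Theta_r$, then $\rho_n\le C\Theta_r$ and the first pair suffices. Otherwise Lemma A.5 applies and gives $H(u)\ge ch^\beta$.

Let $\phi$ be smooth and supported in $[-1,1]$, with $0\le\phi\le\phi(0)=1$. For $l\in\{0,1\}$, put
$$f_i^l=\frac{c_2h^\beta\phi\{(T_i-t)/h\}}{H(T_i)}\,\xi_i^l$$
when $|T_i-t|\le h$, and $f_i^l=0$ otherwise. Both models apply the same transformation to $(D,\xi^l)$, so their data laws are within $1/4$. Their curves are $0$ and $c_2h^\beta\phi\{(u-t)/h\}$. For a small constant $c_2$, both curves satisfy Assumption 3 and $|f_i^l|\le1/4$. Here $\Delta\ge ch_*^\beta$.

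The better of the two pairs has $\Delta^2\ge c\rho_n$. ∎

## A.3 Proof of the result in Section 4

We have $\hat\psi-\psi=\hat G^{-1}n^{-1}\sum_iX_i$ and $\sum_i\mathbb EX_i=0$. Also $\|X_i\|\le C\eta_i$.

Use the packing $w_i=1/M_r$, for which (A.4) gives $n_{\rm c}\le2nM_r$. Apply (A.3) to linear combinations of the coordinates of $X_i$, with $\mathcal P=\{(i,j):N_i\ne N_j\}$. By Assumption 4(b), (c), these pairs contribute $o(n/h)$ to $\operatorname{Var}(\sum_iX_i)$. Moreover, $\sum_{i,j}K^0_{ij}\mathbb EX_i\mathbb EX_j^\top=O(n)$. With $\Psi_i=\sum_jK^0_{ij}X_iX_j^\top$, it follows that
$$\frac hn\operatorname{Var}\Big(\sum_iX_i\Big)=\frac hn\sum_i\mathbb E\Psi_i+o(1)=O(1).\tag{A.7}$$
The same bounds give $\hat G\to G$ in probability. Hence $\hat\psi-\psi=O_{\mathbb P}\{(nh)^{-1/2}\}$.

We use Theorem 3.6 of Ross (2011). Let centered variables $W_i$ have dependency neighborhoods of size at most $m$, and let their sum have variance $\sigma^2$. The Wasserstein distance from $\sum_iW_i/\sigma$ to $\mathcal N(0,1)$ is at most a universal constant times
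$$m^2\sigma^{-3}\sum_i\mathbb E|W_i|^3+m^{3/2}\sigma^{-2}\Big(\sum_i\mathbb EW_i^4\Big)^{1/2}.$$
Take $W_i$ to be the centered $(G^{-1}X_i)_1$. Then $m\le M_{2r}$, $\sigma^2=n\sigma_n^2/h$ and $\mathbb E|W_i|^k\le Ch^{1-k}$ for $k=3,4$. The distance is $O(M_{2r}^2/\sqrt{nh})=o(1)$. Since $|\psi_1-\mu(t)|\le Ch^\beta$, Assumption 4(a) gives
$$\sqrt{nh}\,\{\hat\psi_1-\mu(t)\}/\sigma_n\to\mathcal N(0,1).$$

Finally, $nh\hat V=[\hat G^{-1}\{(h/n)\sum_i\hat\Psi_i\}\hat G^{-1}]_{11}$, where $\hat\Psi_i$ uses $\hat\psi$ in place of $\psi$. This replacement changes the middle matrix by at most
$$o_{\mathbb P}(1)\,(h/n)\sum_{i,j}K^0_{ij}\eta_i^2=o_{\mathbb P}(1).$$
For $r\ge2$, the equality $N_i=N_j$ implies $I_i=I_j$. So $\Psi_i$ is a function of $D_{I_i}$, and $\mathbb E\|\Psi_i\|^2\le CM_r^2h^{-3}$. Each entry of $(h/n)\sum_i\Psi_i$ thus has variance at most $CM_{2r}^3/(nh)=o(1)$. Together with (A.7), this gives $nh\hat V=\sigma_n^2+o_{\mathbb P}(1)$. Slutsky's theorem completes the proof. ∎

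## A.4 Proofs of the results in Section 6

**Proof of Theorem 6.1.** The new class contains $\mathcal Y_r$, so the lower bounds persist. Let $Y_i^{(m)}$ be $Y_i$ with all doses outside $\mathcal N(i,m)$ set to zero. Since $\Theta_m$ is nondecreasing, $\sum_{m\ge r}\theta_m\le C_0$. Thus
$$Y_i=Y_i^{(r)}+\sum_{m\ge r}\big(Y_i^{(m+1)}-Y_i^{(m)}\big)$$
with uniform convergence. The $m$th difference has range $m+1$ and is bounded by $\theta_m$. Apply Theorem 3.1 to each term and add the standard deviations. Each entry of $\hat y$ has standard deviation at most
$$C(1+C_0)\sqrt{\gamma_n}\,\big\{\sqrt{\Theta_r}+n^{-1}(a^\top Q_ha)^{1/2}\big\}.$$
The rest of the proof of Theorem 3.2 is unchanged. ∎

**Proof of Theorem 6.2.** Put $h=d^{-1/2}$, $\eta_i=1(S_i=s)/h$ and $J_0=1/10$.

*Step 1: Lemma A.2 holds with the condition $S_i=s$ in place of $T_i=u$.* A signed sum of $m$ treatments has atoms of size at most $C(1+m)^{-1/2}$. This gives (a), and (b) follows as before. With $m=|N_i\setminus N_j|$, we have $hq_{ij}\asymp(1+m)^{-1/2}$.

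For (c), let $f$ be the Binomial$(m,p)$ mass function. Let $f_0(x)\le Ch$ be the probability that $N_i\cap N_j$ contains $s-x$ treated units. Then $\sum_xf_0(x)f(x)\ge c_0h$. By Chebyshev's inequality, some $O(\sqrt{1+m})$ values of $x$ contribute at least $c_0h/2$ to this sum. Cauchy–Schwarz on these values gives
$$\mathbb P(S_i=S_j=s)=\sum_xf_0(x)f(x)^2\ge ch(1+m)^{-1/2}.$$
Dividing by $h\,\mathbb P(S_i=s)\le Ch^2$ gives (c).

For (d), let $V_i$ contain the units that lie in $N_i$ alone, or in $N_j$ and $N_k$ but not $N_i$. Let $R_i$ be the sum of treatments over the first group minus the sum over the second. Define $V_j,R_j,V_k,R_k$ likewise. The three signed sums are independent. Also $S_i-S_j=R_i-R_j$ and $|N_i\triangle N_j|=|V_i|+|V_j|$, and similarly for the other pairs.

Let $m_1\ge m_2\ge m_3$ be the sizes of the three sets, and condition on the smallest set. The event $S_i=S_j=S_k=s$ prescribes the other two signed sums. Given all three sets, it also prescribes the sum over $N_i\cap N_j\cap N_k$, which has at least $0.8d$ terms. Its probability is therefore at most $Ch\{(1+m_1)(1+m_2)\}^{-1/2}$. Two of the symmetric differences have sizes at most $2m_1$ and $2m_2$, so (d) follows.

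*Step 2: upper bound.* Theorem 3.1 now holds for $|X_i|\le a_i\eta_i$, with $\gamma_n=1$. Repeat the proof of Theorem 3.2 with a constant regressor and weights $a_i1(S_i=s)/\mathbb P(S_i=s)$. There is no smoothing bias.

*Step 3: lower bound by $\Theta_r$.* Write $\mathcal R$ for the minimax risk. Draw independent standard normals $Z_{k,0},Z_{k,1}$ and put
$$Y_i(x)=\operatorname{sign}\sum_{k\in I_i}\sqrt{\nu_k}\,Z_{k,x_k},\qquad Z^*=\sum_k\sqrt{\nu_k}\,Z_{k,1-D_k}.$$
The variable $Z^*$ is standard normal and independent of the data. For every $x$,
$$\mathbb E\{Y_i(x)Z^*\}=\sqrt{2/\pi}\ \tau_i^{-1}\sum_{k\in I_i}\nu_k\mathbb P(D_k\ne x_k)\ge c\tau_i.$$
So every bounded estimator satisfies $\mathbb E[\{\mu(s)-\tilde\mu\}Z^*]\ge c\sqrt{\Theta_r}$. Truncating an estimator to $[-1,1]$ cannot increase its risk, so Cauchy–Schwarz gives $\mathcal R\ge c\Theta_r$.

*Step 4: lower bound by the energy.* By (A.5) and Step 3, it remains to show that $\mathcal R\ge cF/n^2$ when $F\ge n^2\Theta_r$. Lemma A.5 holds by Step 1. Turn its two models into priors by drawing $\varepsilon$ once and holding it fixed.

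The prior means of $\mu(s)$ differ by at least $c\sqrt F/n$. The prior variances are at most $\Theta_r$, by Lemma A.3(c). The testing argument in the proof of Theorem 3.3, applied to the prior means, gives
$$cF/n^2\le2\mathcal R+2\Theta_r\le C\mathcal R.\qquad∎$$
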